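\documentclass[11pt]{article}
\usepackage{fullpage,amssymb,amsmath,cite}

\def\KL{\mathrm{KL}}
\def\JS{\mathrm{JS}}
\def\dmu{\,\mathrm{d}\mu}
\def\calX{\mathcal{X}}
\def\bbR{\mathbb{R}}
\def\inner#1#2{\langle {#1},{#2} \rangle}
\newenvironment{proof}{\par\medskip\noindent {Proof:}}{\hfill$\square$\par\medskip}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{On the negentropy of $w$-mixtures:\\ The Kullback-Leibler divergence as a Bregman divergence by a squeeze}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider finite mixtures whose components are fixed and whose weights vary.
The main theorem of Nielsen and Nock on these $w$-mixtures identifies their Kullback-Leibler (KL) divergence with the Bregman divergence of the Shannon negentropy.
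We give a short proof in which no derivative is calculated and no limit is moved across an integral.
The inequality $\log t\leq t-1$ squeezes the negentropy between a plane and a paraboloid.
This yields differentiability, the gradient, strict convexity and the Bregman identity together, with no regularity condition and no assumption on the supports.
We then recover the smoothness of the generator and the dual forms of the identity.
Finally, we treat vanishing weights, unnormalized weights and infinite entropies.
\end{abstract}

\noindent Keywords: Mixture family; Kullback-Leibler divergence; Bregman divergence; Shannon negentropy; $\chi^2$-divergence; information geometry.

\section{Introduction}

A finite mixture model has two kinds of parameters: its {\em components} and its {\em weights}.
Once the components are frozen, the density is an affine function of the remaining parameters, and the model is a {\em mixture family} in the sense of information geometry~\cite{Amari,Calin}.
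We follow the terminology and notation of Nielsen and Nock~\cite{NN}.

Let $p_0,\ldots,p_D$ be probability densities on a measure space $(\calX,\mu)$, linearly independent in $L^1(\mu)$.
Their supports may differ.
We delete from $\calX$ the points where all of them vanish.

\begin{definition}[$w$-mixtures]
Let $H^\circ:=\{\eta\in\bbR^D : \eta_i>0,\ \sum_{i=1}^D\eta_i<1\}$, and put $\eta_0:=1-\sum_{i=1}^D\eta_i$.
The $w$-mixture with parameter $\eta\in H^\circ$, or with weights $w=(\eta_0,\ldots,\eta_D)$, is the positive density
$$
m_\eta:=\sum_{i=0}^D\eta_ip_i=p_0+\sum_{i=1}^D\eta_if_i,\qquad f_i:=p_i-p_0.
$$
\end{definition}

Theorem~1 of~\cite{NN} asserts that $\KL(m_\eta:m_{\eta'})$ is the Bregman divergence generated by the {\em negentropy} $F^*(\eta):=\int m_\eta\log m_\eta\dmu$.
The algebra behind it takes one line.
The work lies in showing that $F^*$ is differentiable and has the expected gradient.
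The closest earlier arguments handle this point as follows:

\begin{itemize}
\item Nielsen and Nock~\cite[\S3 and Appendix~C]{NN}, who detail a fact mentioned in~\cite{Amari,Calin}, differentiate under the integral sign, once for the gradient and again for strict convexity.
They assume the regularity needed for the Leibniz rule.

\item In the theory of {\em proper scoring rules}~\cite{McCarthy,Savage,HB}, the inequality $\KL\geq0$ exhibits the logarithmic score as a {\em subgradient} of the negentropy.
Passing to a derivative is a further step, which Ovcharov~\cite[\S4.1]{Ovcharov} takes by differentiating the integrand.
Dymetman~\cite{Dymetman} treats exponential families in the same spirit, and obtains differentiability from dominated convergence.

\item Polyanskiy and Wu~\cite[\S2.6]{PW} show that $\KL(\lambda p+(1-\lambda)q:q)=o(\lambda)$ whenever $\KL(p:q)<\infty$, by passing to the limit under the integral.
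For $w$-mixtures, this gives the directional derivatives of $F^*$.
\end{itemize}

In this note, that analytic step is removed.
We keep the supporting plane of the scoring-rule argument.
The inequality which proves $\KL\geq0$, applied to the reciprocal ratio, also proves $\KL(m_\eta:m_{\eta'})=O(\|\eta-\eta'\|^2)$.
The supporting plane is then the tangent plane by the definition of a derivative.
Only the linearity and the positivity of the integral are used.

The ingredients are known.
The upper estimate is the classical $\KL\leq\chi^2$ (see~\cite{SV}).
Bounds on $m_\eta/m_{\eta'}$ and on KL in terms of the weights appear in~\cite[\S4]{NN}, where they come after the theorem and play no part in its proof.
Our contribution is to prove the theorem from such a bound, which we derive from scratch.

We fix the definitions in~\S\ref{sec:div}.
The whole proof of the theorem is in~\S\ref{sec:main}, and the rest of~\S\ref{sec:geo} draws consequences from it.
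In~\S\ref{sec:ext}, we relax the hypotheses.
For comparison, Appendix~\ref{sec:leibniz} lists what a complete proof by the Leibniz rule requires.

\section{Statistical divergences and Bregman divergences}\label{sec:div}

For probability densities $p$ and $q>0$, the {\em Kullback-Leibler divergence} is
$$
\KL(p:q):=\int p\log\frac{p}{q}\dmu,
$$
with natural logarithms and $0\log0=0$.
A differentiable and strictly convex function $G$ on an open convex subset of $\bbR^D$ generates the {\em Bregman divergence}~\cite{Bregman,Banerjee}
$$
B_G(\eta:\eta'):=G(\eta)-G(\eta')-\inner{\eta-\eta'}{\nabla G(\eta')}.
$$
The expression $B_{F^*}$ has a meaning only if $F^*$ is real-valued.
So in~\S\ref{sec:geo} the mixtures are taken to have {\em finite entropy}, that is, $m_\eta\log m_\eta\in L^1(\mu)$.
The remaining case is settled in~\S\ref{sec:infinite}.

\section{Bregman geometry of the Kullback-Leibler divergence}\label{sec:geo}

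\subsection{Negentropy between a plane and a paraboloid: The Bregman identity}\label{sec:main}

Fix $\eta'\in H^\circ$ and let $\eta$ range over $H^\circ$.
Write $m:=m_\eta$, $m':=m_{\eta'}$, $t:=m/m'$ and $c:=\min_{0\leq i\leq D}\eta'_i>0$.
We show that $F^*$ is a Bregman generator and that $\KL(m:m')=B_{F^*}(\eta:\eta')$.

\begin{proof}
Every $p_i$ lies between $0$ and $m'/c$, so $|f_i|\leq m'/c$.
Hence the integrals $\theta'_i:=\int f_i\log m'\dmu$ converge.
Since $m-m'=\sum_{i=1}^D(\eta_i-\eta'_i)f_i$, we also get $|t-1|\leq\|\eta-\eta'\|_1/c$.

The inequality $\log s\leq s-1$, taken at $s=1/t$ and at $s=t$, gives
\begin{equation}\label{eq:scalar}
0\leq t\log t-(t-1)\leq(t-1)^2,
\end{equation}
with equality on the left only at $t=1$.
Multiply by $m'$ and integrate. As $\int(m-m')\dmu=0$,
\begin{equation}\label{eq:squeeze}
0\leq\KL(m:m')\leq\|\eta-\eta'\|_1^2/c^2.
\end{equation}
Equality on the left forces $m=m'$ almost everywhere, and so $\eta=\eta'$.

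Now integrate $m\log m=m'\log m'+(m-m')\log m'+m\log t$:
\begin{equation}\label{eq:expand}
F^*(\eta)=F^*(\eta')+\inner{\eta-\eta'}{\theta'}+\KL(m:m').
\end{equation}
By the upper bound in Eq.~\ref{eq:squeeze}, the last term is $o(\|\eta-\eta'\|_1)$.
Thus $F^*$ is differentiable at $\eta'$ with gradient $\theta'$, and Eq.~\ref{eq:expand} is the Bregman identity.
By the lower bound, $F^*$ lies strictly above each of its tangent planes away from the point of contact, so it is strictly convex.
\end{proof}

We have established the following statement.

\begin{theorem}[KL between $w$-mixtures as a Bregman divergence~\cite{NN}]\label{thm:main}
Let $p_0,\ldots,p_D$ be linearly independent probability densities whose $w$-mixtures have finite entropy.
Then the negentropy $F^*$ is differentiable and strictly convex on $H^\circ$, with
$$
(\nabla F^*(\eta))_i=\int(p_i-p_0)\log m_\eta\dmu,
$$
and
$$
\KL(m_\eta:m_{\eta'})=B_{F^*}(\eta:\eta')\qquad\mbox{for all }\eta,\eta'\in H^\circ.
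$$
\end{theorem}

Linear independence served only for strictness.
Without it, $F^*$ is still convex and differentiable, and the identity still holds.

Suppose that the $p_i$ are distinct nondegenerate Gaussian densities on $\bbR^d$.
Any finite set of such densities is linearly independent~\cite{YS}.
Moreover, $m_\eta$ is bounded and $m_\eta\geq\eta_0p_0$.
So $|\log m_\eta(x)|=O(1+\|x\|^2)$, and the entropy is finite.

\begin{corollary}[Gaussian mixtures]
On Gaussian mixture models with common components, KL is the Bregman divergence of the negentropy.
\end{corollary}

\subsection{Fisher information as the Hessian: Smoothness of the generator}

In information geometry, one often asks that a generator be twice continuously differentiable~\cite{NH}, or smooth.
To get this, replace Eq.~\ref{eq:scalar} by the series
$$
t\log t-(t-1)=\sum_{n\geq2}\frac{(-1)^n}{n(n-1)}(t-1)^n,\qquad|t-1|<1.
$$
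Put $v:=\eta-\eta'$, so that $t-1=\sum_iv_if_i/m'$, and let $\|v\|_1<c$.
The series converges uniformly on $\calX$, and $m'\mu$ is a probability measure.
Hence Eq.~\ref{eq:expand} becomes
$$
F^*(\eta'+v)=F^*(\eta')+\inner{v}{\theta'}+\sum_{n\geq2}\frac{(-1)^n}{n(n-1)}\int\Big(\sum_{i=1}^Dv_i\frac{f_i}{m'}\Big)^nm'\dmu.
$$
The $n$-th integral is a homogeneous polynomial in $v$.
Since $|f_i/m'|\leq1/c$, the absolute values of its monomials add up to at most $(\|v\|_1/c)^n$.
So this is an absolutely convergent power series in $v$.
Its quadratic term is $\frac12\int(\sum_iv_if_i)^2/m'\dmu$, which is positive for $v\neq0$ by linear independence.

\begin{proposition}[Analyticity in the weights]\label{prop:analytic}
The negentropy $F^*$ is real analytic on $H^\circ$.
Its Hessian is the Fisher information matrix $\left(\int f_if_j/m_\eta\dmu\right)_{ij}$, and is positive definite.
\end{proposition}

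The negentropy of a Gaussian mixture is sometimes described as non-analytic~\cite{NH,Cauchy}.
As a function of the weights, it can fail to be analytic only on the boundary of the simplex.

\subsection{Cross-entropy as the convex conjugate: Dual forms of the identity}

Let $F(\theta):=\sup_{\eta\in H^\circ}\{\inner{\eta}{\theta}-F^*(\eta)\}$.
By Eq.~\ref{eq:expand} and $\KL\geq0$, the supremum for $\theta'=\nabla F^*(\eta')$ is attained at $\eta'$.
Since $\sum_{i=1}^D\eta'_if_i=m'-p_0$, its value is a cross-entropy:
\begin{equation}\label{eq:conj}
F(\theta')=\inner{\eta'}{\theta'}-F^*(\eta')=-\int p_0\log m'\dmu.
\end{equation}
The map $\nabla F^*$ is injective by strict convexity.
By Proposition~\ref{prop:analytic} and the inverse function theorem, it is a diffeomorphism onto an open set.
Differentiating the first equality of Eq.~\ref{eq:conj} then gives $\nabla F(\theta')=\eta'$.
We substitute Eq.~\ref{eq:conj} into Eq.~\ref{eq:expand}, first at $\eta'$ and then also at $\eta$, and obtain the other forms given in~\cite[\S3.4]{NN}.

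\begin{corollary}[Dual forms]
With $\theta=\nabla F^*(\eta)$ and $\theta'=\nabla F^*(\eta')$, we have
$$
\KL(m_\eta:m_{\eta'})=F^*(\eta)+F(\theta')-\inner{\eta}{\theta'}=B_F(\theta':\theta).
$$
\end{corollary}

\subsection{Application: KL-averaging and skew Jensen-Shannon divergences}

The following calculation is standard for Bregman divergences~\cite{Banerjee}.
Let $\bar\eta=\sum_j\lambda_j\eta^{(j)}$ be a finite convex combination of points of $H^\circ$.
Average Eq.~\ref{eq:expand} over the $\eta^{(j)}$, and subtract Eq.~\ref{eq:expand} at $\bar\eta$.
The affine terms cancel:
$$
\sum_j\lambda_j\KL(m_{\eta^{(j)}}:m_{\eta'})=\sum_j\lambda_jF^*(\eta^{(j)})-F^*(\bar\eta)+\KL(m_{\bar\eta}:m_{\eta'}).
$$

\begin{corollary}[KL centroid of $w$-mixtures]
The function $\eta'\mapsto\sum_j\lambda_j\KL(m_{\eta^{(j)}}:m_{\eta'})$ has the unique minimizer $\bar\eta$.
Its minimum is the Jensen gap $\sum_j\lambda_jF^*(\eta^{(j)})-F^*(\bar\eta)$.
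\end{corollary}

With equal $\lambda_j$, the minimizer is the aggregation rule of~\cite[Theorem~2]{NN}.
With two points and $\lambda=(1-\alpha,\alpha)$, the minimum is by definition the skew Jensen-Shannon divergence $\JS_\alpha$, and we get~\cite[Theorem~3]{NN}.

\section{On closures, unnormalized weights and infinite entropies}\label{sec:ext}

\subsection{Vanishing weights}

Eq.~\ref{eq:scalar} also holds at $t=0$.
Therefore Eqs.~\ref{eq:squeeze} and~\ref{eq:expand} remain valid for $\eta$ in the {\em closed} simplex, as long as $\eta'\in H^\circ$.
The restriction on $\eta'$ is needed in general: if the supports are disjoint, $\KL(m_\eta:m_{\eta'})$ is infinite as soon as $\eta'_i=0<\eta_i$ for some $i$.

\subsection{Unnormalized weights}

Let $m=\sum_{i=0}^Dw_ip_i$ and $m'=\sum_{i=0}^Dw'_ip_i$ have arbitrary positive weights, and put $\Phi(w):=\int m\log m\dmu$.
By scaling, $\Phi$ is finite when $F^*$ is.
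With $c:=\min_iw'_i$, we again have $p_i\leq m'/c$ and $|t-1|\leq\|w-w'\|_1/c$.
Eq.~\ref{eq:scalar} now bounds the {\em extended} KL divergence:
$$
0\leq\KL^+(m:m'):=\int\Big(m\log\frac{m}{m'}-m+m'\Big)\dmu\leq\frac{\|w-w'\|_1^2}{c^2}\sum_{i=0}^Dw'_i.
$$
In place of Eq.~\ref{eq:expand}, we get
$$
\Phi(w)=\Phi(w')+\sum_{i=0}^D(w_i-w'_i)\int p_i(1+\log m')\dmu+\KL^+(m:m').
$$
The last lines of the proof in~\S\ref{sec:main} apply unchanged, and give $\KL^+(m:m')=B_\Phi(w:w')$.

\subsection{Infinite entropies}\label{sec:infinite}

The derivation of Eq.~\ref{eq:expand} used finite entropy only at $\eta'$, and it wrote $m\log m$ as a sum of three integrable functions.
Thus either all $w$-mixtures have finite entropy, or none has.

In both cases, fix a $w$-mixture $r$ and take $r\mu$ as the base measure.
The components become $p_i/r$, and KL is unchanged.
The negentropy becomes $G(\eta):=\KL(m_\eta:r)$.
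It is finite by Eq.~\ref{eq:squeeze}, whose proof does not involve the entropy, so Theorem~\ref{thm:main} applies.

\begin{corollary}[No entropy assumption]
For any linearly independent probability densities $p_0,\ldots,p_D$, we have $\KL(m_\eta:m_{\eta'})=B_G(\eta:\eta')$ for all $\eta,\eta'\in H^\circ$.
\end{corollary}

When $F^*$ is finite, Eq.~\ref{eq:expand} shows that $G$ and $F^*$ differ by an affine function.

\section{Summary and conclusion}

Around any $w$-mixture, the negentropy equals an affine function plus the KL divergence to that mixture.
The inequality $\log t\leq t-1$ bounds this divergence from both sides.
The lower bound gives strict convexity.
The upper bound gives differentiability and the gradient, and with them the Bregman identity.
Hence the theorem of Nielsen and Nock needs no Leibniz rule, no convergence theorem, no Hessian and no Legendre duality.

\appendix

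\section{Comparison with the proof by the Leibniz rule}\label{sec:leibniz}

The usual argument can be made rigorous under the hypotheses of Theorem~\ref{thm:main}.
It needs the bounds on $|f_i|$ and $|t-1|$ that open our proof, and the algebra of Eq.~\ref{eq:expand}.
It also needs the following steps:

\begin{enumerate}
\item Calculate $\partial(m\log m)/\partial\eta_i=f_i(1+\log m)$.
\item Dominate this derivative on a whole neighborhood of $\eta'$. For $\|\eta-\eta'\|_1\leq c/2$, an integrable majorant is $m'(1+\log2+|\log m'|)/c$.
\item Exchange derivative and integral, by the mean value theorem and dominated convergence.
\item Pass from partial derivatives to differentiability, through their continuity or through convexity.
\item Prove strict convexity separately, from the Hessian or from the strict convexity of $t\log t$.
\end{enumerate}

In~\S\ref{sec:main}, a single integration of Eq.~\ref{eq:scalar} replaces these five steps.

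\end{document}
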